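# Sharp Coverage Thresholds and Optimal Region Shapes for PINNs with Random Collocation Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Region optimization trains a physics-informed neural network (PINN) on small cubes around its collocation points. We ask how far this idea can be pushed if the cube may be replaced by any other shape. We study semilinear transport, diffusion and wave equations with constant coefficients on a periodic domain, with exact initial data and $n$ independent uniform points. Models have bounded outputs and are otherwise unrestricted. Let each region have volume $c\log n/n$.

For diffusion in $d$ space dimensions, every compact shape fails when $c<2/(d+2)$: any given smooth function with the right initial data is, with high probability, uniformly close to a function of zero region loss. The constant is sharp, because parabolic boxes turn small loss into small solution error when $c>2/(d+2)$. Cubes need a strictly larger constant. For waves the optimal constant is $2/(d+1)$ and cubes attain it, among all shapes for $d\le2$ and among convex shapes for $d=3$. For transport, tubes along the characteristics beat cubes by an unbounded factor. For linear equations, Monte Carlo region training of a sufficiently wide linear model undergoes the same transition.

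## 1 Introduction

PINNs solve a partial differential equation (PDE) by minimizing its residual at finitely many points [2]. Training can end at a function unrelated to the solution, even for simple convection and reaction equations [3]. One cause is the objective itself, which has spurious global minimizers [4, 5, 6, 7].

Wu, Luo, Ma, Wang and Long [1] proposed *region optimization*, which averages the residual over a cube $\Omega_r=[0,r]^{d+1}$ attached to each point. For convex losses, their Theorem 3.5 multiplies the standard generalization bound of stochastic gradient descent by $1-|\Omega_r|/|\Omega|$. Larger regions give noisier Monte Carlo gradients, so their algorithm, RoPINN, limits the region size. This raises two questions. How small can the regions be if they are to determine the solution? Could another shape of the same volume do better?

We answer both for the equations of Section 2. The relevant parameter is the *coverage* $m$, the mean number of regions that contain a given point. It must be compared with $\log(1/\tau)$, where the *sojourn time* $\tau$ measures how strongly a source spread over one region acts on that region. Choosing the best shape then becomes an isoperimetric problem for the Green's function. For independent uniform points and bounded models of unrestricted capacity, we obtain the following.

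- **A lower bound for all shapes.** If $m\le\log(1/\tau)-3\log\log n$, functions of zero region loss uniformly approximate any given smooth function with the right initial data. For diffusion, and for waves with $d\le2$, the region may be any compact set. For transport and three-dimensional waves we assume convexity.
- **Shapes that attain the bound.** For transport and diffusion, the threshold of every convex shape is $\log(1/\tau)+O(\log\log n)$. To leading order, parabolic boxes are optimal for diffusion and cubes are optimal for waves. Characteristic tubes remove the factor $\log n$ for transport.
- **An algorithm that shows the transition.** For linear PDEs and a wide linear model, projected Monte Carlo region training drives the loss to zero on both sides of the threshold. Above it, the output approaches the solution. Below it, the output stays near its initialization.

## 2 Preliminaries

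Let $\mathbb T=\mathbb R/\mathbb Z$, $\Omega=\mathbb T^d\times[0,1]$ and $D=d+1$. We write $\boldsymbol x=(x,t)$ and consider

$$\mathcal F(u):=Pu+N(u)-f=0\quad\text{on }\Omega,$$

where $N:\mathbb R\to\mathbb R$ and $f:\Omega\to\mathbb R$ are smooth. With constants $b\in\mathbb R^d$ and $\nu>0$, the operator is one of the following:

- **Transport:** $P=\partial_t+b\cdot\nabla$.
- **Diffusion:** $P=\partial_t+b\cdot\nabla-\nu\Delta$.
- **Wave:** $P=\partial_t^2-\nu\Delta$, with $d\le3$.

We assume that the initial value problem has a smooth solution $u_*$. A function $u\in C^\infty(\Omega)$ is *admissible* if it has the initial data of $u_*$, including the initial velocity for waves.

**Region loss.** As in the analysis of [1], regions wrap around, so for sampling we identify $\Omega$ with $\mathbb T^D$. The set $\mathcal S=\{\boldsymbol x_1,\dots,\boldsymbol x_n\}$ consists of independent uniform points. A *shape* is a compact set $K\subset\mathbb T^D$, and its *regions* are the sets $\boldsymbol x_i+K$. Define

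$$\mathcal L_K^{\rm region}(u,\mathcal S)=\frac1m\sum_{i=1}^n\int_K|\mathcal F(u)(\boldsymbol x_i+\boldsymbol\xi)|^2\,d\boldsymbol\xi,\qquad m=n|K|.$$

The choice $K=\Omega_r$ gives the equation term of the RoPINN objective. We assume $m\ge2$ throughout.

A shape is *convex* if it is the projection of a convex body in $\mathbb R^D$ whose interior projects injectively and whose diameter is at most a constant $R$ independent of $n$. Dilates and difference sets of convex shapes are formed in $\mathbb R^D$ and then projected.

**Green's measure.** The solution of $Pv=h$ with zero initial data is

$$\mathcal Gh(x,t)=\int_0^t\!\int_{\mathbb R^d}h(x-y,t-s)\,G_s(dy)\,ds.\tag{1}$$

For transport and diffusion, $G_s$ is the law of $bs+\sqrt{2\nu}\,\beta_s$, where $\beta$ is Brownian motion and we put $\nu=0$ for transport. For waves, $G_s$ is a positive measure of mass $s$. It is uniform on $|y|\le\sqrt\nu s$ if $d=1$, has density proportional to $(\nu s^2-|y|^2)^{-1/2}$ on that disc if $d=2$, and is uniform on the sphere $|y|=\sqrt\nu s$ if $d=3$.

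Let $G=G_s(dy)\mathbf 1_{[0,1]}(s)\,ds$. We use the same letter for its projection to $\mathbb T^D$.

**Spurious solutions.** For point losses, Doumèche, Biau and Boyer [4] construct overfitting networks for the heat equation. Langer [5] proves non-uniqueness of minimizers, and Wang, Koohy, Lu and Perdikaris [6] construct zero-loss functions that vanish after a prescribed time. These arguments use the finiteness of the constraint set. Our spurious solutions must satisfy the PDE everywhere except on a random set of volume about $e^{-m}$, whose geometry depends on $K$.

**Error control.** Positive results for point losses use regularization, smoothness or compactness of the model class [4, 8, 9]. Our upper bounds assume only that the model output is bounded. Appendix C discusses the related mathematical literature.

## 3 Method

We first determine when the region loss identifies the solution, and then transfer the answer to training.

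### 3.1 Region Shape

Full proofs for this subsection are given in Appendix A. For $B>\|u_*\|_\infty$, the worst-case solution error at loss level $\varepsilon$ is

$$\mathcal E_{\rm sol}(K,B,\varepsilon)=\mathbb E_{\mathcal S}\sup\big\{\|u-u_*\|_{L^1}:\ u\text{ admissible},\ \|u\|_\infty\le B,\ \mathcal L_K^{\rm region}(u,\mathcal S)\le\varepsilon\big\}.$$

**Definition 3.1.** Consider a sequence of shapes $K_n$.

1. It *certifies* if $\mathcal E_{\rm sol}(K_n,B,\varepsilon_n)\to0$ for every such $B$ and every $\varepsilon_n\to0$.
2. It is *blind* if for every admissible $g$ there are $\varepsilon_n\to0$ such that, with probability tending to one, some admissible $u$ has $\|u-g\|_\infty\le\varepsilon_n$ and $\mathcal F(u)=0$ on every region.

The two properties exclude each other. To decide between them, let $\gamma_K(z)=|K\cap(K+z)|$ and define the *sojourn time*

$$\tau(K)=\frac1{|K|}\sup_{z\in\mathbb T^D}(G*\gamma_K)(z).$$

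For transport and diffusion, $(G*\gamma_K)(0)/|K|$ is the mean time that a characteristic, started uniformly in $K$, spends in $K$ during one time unit. The mass of $G$ lies in $[1/2,1]$, while $\gamma_K\le|K|$ and $\int\gamma_K=|K|^2$. Hence

$$1/n\le|K|/2\le\tau(K)\le1.\tag{2}$$

**Lower bound.** We restrict the shape only when $G$ has no density.

**Assumption 3.2.** For transport, and for waves with $d=3$, the shape is convex.

**Theorem 3.3 (Spurious solutions near any target).** Under Assumption 3.2, let $g$ be admissible. There is a constant $C$, depending only on the PDE, $g$ and $R$, with the following property. If

$$\varepsilon:=C\log n\,\sqrt{e^m\tau(K)+n^{-1/(2D)}}\le1,$$

then with probability at least $1-C/n$ there is an admissible $u$ such that $\|u-g\|_\infty\le\varepsilon$ and $\mathcal F(u)=0$ on a neighborhood of every region.

*Proof idea.* Delete the residual of $g$ on the regions, multiply it by about $e^m$ on the uncovered set, and solve the resulting PDE. The residual is unchanged in expectation. Its fluctuations, seen through the Green's function, are controlled by $e^m\tau(K)$. See Appendix A.2.

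All derivatives of $\mathcal F(u)$ also vanish on the regions, so penalizing high-order constraints there does not help.

The theorem also limits what any improvement of a bounded-loss generalization bound can imply. For the truncated loss $\min\{|\mathcal F(u)|^2,1\}$, the function $u$ has zero loss on the regions. Its loss on all of $\Omega$ is at most the uncovered volume, whose mean is at most $e^{-m}$. Its generalization gap is therefore $O(n^{-c})$ in probability when $m=c\log n$, although $u$ is close to an arbitrary $g$.

**Upper bound.** With more coverage, the uncovered set is too small to influence a bounded function.

**Theorem 3.4 (Solution error from region loss).** For $B>\|u_*\|_\infty$ there is a constant $C$, depending only on the PDE and $B$, such that:

(1) For transport or diffusion and every convex shape,
$$\mathcal E_{\rm sol}(K,B,\varepsilon)\le C\Big(\sqrt\varepsilon+\frac{m^De^{-m}}{\tau(K)}\Big).$$

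(2) For waves and cubes,
$$\mathcal E_{\rm sol}(\Omega_r,B,\varepsilon)\le C\Big(\sqrt\varepsilon+\frac{m\,e^{-m/2}}{r}\Big).$$

**Corollary 3.5 (Threshold of a convex shape).** For transport or diffusion, a sequence of convex shapes is blind if $m\le\log(1/\tau(K_n))-3\log\log n$. It certifies if $m\ge\log(1/\tau(K_n))+(D+1)\log\log n$.

**Optimal shapes.** It remains to maximize the sojourn time at a given volume.

**Lemma 3.6 (Isoperimetric bound).** Every shape satisfies $\tau(K)\le C|K|^{2/(d+2)}$ for diffusion and $\tau(K)\le C|K|^{2/(d+1)}$ for waves, where $C$ depends only on $P$.

Let $m/\log n\to c\in(0,\infty)$. We say that a family of shapes has *threshold* $c_0$ if it is blind for $c<c_0$ and certifies for $c>c_0$.

**Theorem 3.7 (Optimal coverage).**

(1) *Diffusion.* Every sequence of shapes is blind if $c<2/(d+2)$. Parabolic boxes $[0,\ell]^d\times[0,\ell^2]$ have threshold $2/(d+2)$. Cubes have threshold $3/4$ for $d=1$ and $2/(d+1)$ for $d\ge2$.

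(2) *Waves.* Every sequence of shapes, assumed convex if $d=3$, is blind if $c<2/(d+1)$. Cubes have threshold $2/(d+1)$.

(3) *Transport.* Cubes have threshold $1/(d+1)$. The tubes $\{(y+bs,s):y\in[0,\ell]^d,\ 0\le s\le1\}$ certify whenever $m\to\infty$, however slowly. No sequence of shapes with bounded $m$ certifies.

### 3.2 Training Algorithm

Let $k=2$ for waves and $k=1$ otherwise. The difference of two admissible functions is $t^k$ times a smooth function. Tanh networks with two hidden layers approximate smooth functions on a box in $C^2$ [4, Proposition 2.3]. Thus models of the form $g+t^k\,\mathrm{NN}(\cos2\pi x,\sin2\pi x,t)$ approximate the functions of Theorem 3.3 with arbitrarily small region loss. We now give an example in which training actually selects a spurious solution.

**Monte Carlo region training.** Suppose that $N$ is linear. Fix an admissible initialization $g$ and a bound $B>\max\{\|g\|_\infty,\|u_*\|_\infty\}$. Let $(\varphi_i)$ be an $L^2(\Omega)$-orthonormal basis for the span of the functions $t^{k+j}p(x)$, where $0\le j\le J$ and $p$ is a real trigonometric polynomial of degree at most $J$. Put

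$$u_\theta=g+\sum_i\theta_i\varphi_i,\qquad\Theta=\{\theta:\|u_\theta\|_\infty\le B\}.$$

On $\Theta$ the pointwise loss is bounded, convex, Lipschitz and smooth, with constants depending on $J$. Start from $\theta^0=0$. At step $j$, draw fresh offsets $\boldsymbol\xi_i^j$ uniformly from $K$ and set

$$\widehat{\mathcal L}_j(\theta)=\frac1n\sum_{i=1}^n|\mathcal F(u_\theta)(\boldsymbol x_i+\boldsymbol\xi_i^j)|^2,\qquad\theta^{j+1}=\operatorname{Proj}_\Theta\big(\theta^j-\alpha\nabla\widehat{\mathcal L}_j(\theta^j)\big).$$

This is the sampling step of RoPINN with a fixed region, followed by a projection. The output is $\bar\theta=T^{-1}\sum_{j<T}\theta^j$.

**Theorem 3.8 (Transition in training).** Let $N$ be linear. Fix shapes $K_n$ and any total step lengths $\Lambda_n\to\infty$, and take $\alpha=\Lambda_n/T$. There are $J_0(n)$ and $T_0(n,J)$ such that, for $J\ge J_0(n)$ and $T\ge T_0(n,J)$:

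(1) $\mathbb E\,\mathcal L_{K_n}^{\rm region}(u_{\bar\theta},\mathcal S)=O(1/\Lambda_n)$.

(2) If $K_n$ certifies, then $\|u_{\bar\theta}-u_*\|_{L^2}\to0$ in probability.

(3) If $K_n$ is blind, then $\max_{j\le T}\|u_{\theta^j}-g\|_{L^2}\to0$ in probability. This part holds for every adaptive rule that chooses the offsets inside $K_n$.

The proof is in Appendix B. Part (3) covers trust region calibration as long as the calibrated regions stay inside a blind shape.

## 4 Examples

Table 1 applies Theorem 3.7 to the equations behind three benchmarks of [1] and to other standard problems. All are taken with smooth periodic data. The entries are proved asymptotic thresholds, and we report no numerical experiments.

**Table 1.** Thresholds for $c=\lim n|K|/\log n$.

| Equation | Cube | Optimal | Attained by |
|---|---|---|---|
| 1D reaction, $u_t=\rho u(1-u)$ | $1/2$ | $0$ | tube along the time axis |
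| 1D convection, $u_t+bu_x=0$ | $1/2$ | $0$ | slanted tube |
| 1D heat or Allen–Cahn | $3/4$ | $2/3$ | parabolic box |
| 2D heat | $2/3$ | $1/2$ | parabolic box |
| 5D heat | $1/3$ | $2/7$ | parabolic box |
| 1D wave | $1$ | $1$ | cube |
| 2D wave | $2/3$ | $2/3$ | cube |
| 3D wave | $1/2$ | $1/2$ among convex shapes | cube |

**Comparison with full coverage.** Random cubes cover the whole torus at $c=1$ [11]. Except for the 1D wave equation, they therefore certify while still leaving holes. For the 1D wave equation, no shape improves on the constant required for full coverage.

**Volume does not determine the outcome.** For the 1D heat equation at $c=0.7$, cubes are blind and parabolic boxes certify. The two designs have the same region volume and use the same number of residual evaluations per step.

## 5 Conclusion

With random points and bounded models of unrestricted capacity, the sojourn time limits what region optimization can guarantee. For the equations studied here, changing the cube saves an unbounded factor in volume for transport and an explicit constant factor for diffusion. For waves it saves nothing to leading order, among convex shapes in the case $d=3$.

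## A Threshold Analysis in Section 3.1

Constants may change from line to line and never depend on $n$ or $K$. Probability spaces are taken to be complete. Put

$$\sigma(K)=\sup_z(G*\mathbf 1_K)(z).$$

Since $\gamma_K=\mathbf 1_K*\mathbf 1_{-K}$, we have $\tau(K)\le\sigma(K)$.

For transport and diffusion, let $X_s=(bs+\sqrt{2\nu}\,\beta_s,s)$, projected to $\mathbb T^D$. Then $G(A)=\mathbb E\int_0^1\mathbf 1_A(X_s)\,ds$.

### A.1 Proof for Properties of the Sojourn Time (Lemma 3.6)

*Proof.* For diffusion, the periodized density of $G_s$ is at most $Cs^{-d/2}$ when $s\le1$. Splitting the time integral at $s_0$ gives $G(A)\le s_0+Cs_0^{-d/2}|A|$ for every Borel set $A$. Take $A=z-K$ and $s_0=|K|^{2/(d+2)}$, and use $\tau\le\sigma$.

For waves with $d=1$, the density of $G$ is bounded, so $\tau\le\sigma\le C|K|$.

For $d=2,3$, put $q=2(d+1)/(d-1)$ and $q'=2(d+1)/(d+3)$. Strichartz's inequality [10] states that the retarded solution of $Pv=h$ on $\mathbb R^{d+1}$ satisfies $\|v\|_q\le C\|h\|_{q'}$.

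Let $\psi\ge0$ be periodic. On the unit cube, $G*\psi$ involves only the values of $\psi$ in a fixed bounded box. By positivity it is at most the retarded solution whose source is $\psi$ restricted to that box. Hence $\|G*\psi\|_q\le C\|\psi\|_{q'}$ on $\mathbb T^D$. Hölder's inequality gives

$$|K|\tau(K)\le\|G*\mathbf 1_K\|_q\,\|\mathbf 1_{-K}\|_{q'}\le C|K|^{2/q'}=C|K|^{1+2/(d+1)}.\qquad\blacksquare$$

**Lemma A.1 (Convex shapes).** Let $K$ be convex, $U=K-K$ and $\Gamma(\eta)=\sup_zG(z+\eta U)$. Then

$$2^{-D}\Gamma(1/2)\le\tau(K)\le\Gamma(1),\qquad\Gamma(\eta')\le(1+2\eta'/\eta)^D\,\Gamma(\eta).$$

For transport and diffusion we also have $\Gamma(\eta/2)\le G(\eta U)$, and consequently $\tau(K)\asymp G(U)$.

*Proof.* If $z=(p-p')/2$ with $p,p'\in K$, convexity gives $(p+K)/2\subset K\cap(K+z)$. Therefore

$$2^{-D}|K|\mathbf 1_{U/2}\le\gamma_K\le|K|\mathbf 1_U,$$

which proves the first claim. The second holds because, by the usual volume argument, at most $(1+2\eta'/\eta)^D$ translates of $\eta U$ cover $\eta'U$.

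For the last claim, stop $X$ when it first enters $z+(\eta/2)U$. Whenever it is in this set later, its increment since the stopping time lies in $\eta U$. The strong Markov property bounds the mean occupation time by $G(\eta U)$. ∎

### A.2 Proof for the Lower Bound (Theorem 3.3)

We first prove a concentration inequality that requires no regularity of the shape. We use two standard facts about a Poisson process $\Pi$ of intensity $\lambda$ on $\mathbb T^D$.

- **Harris–FKG inequality** [13, Chapter 20]. A bounded increasing functional and a bounded decreasing functional of $\Pi$ have nonpositive covariance.
- **Wu's inequality** [12]. For bounded $F$, let $\mathsf D_zF=F(\Pi\cup\{z\})-F(\Pi)$ and $\Psi(a)=ae^a-e^a+1$. Then
$$\operatorname{Ent}(e^F):=\mathbb E[Fe^F]-\mathbb Ee^F\log\mathbb Ee^F\le\lambda\int\mathbb E\big[e^F\Psi(\mathsf D_zF)\big]\,dz.$$

**Lemma A.2 (Concentration of the uncovered set).** Let $K$ be any shape. In this lemma put $m=\lambda|K|$ and

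$$Y(y)=e^m\mathbf 1\{y\notin\Pi+K\},\qquad\kappa=e^m\tau(K),\qquad\zeta=\sigma(K)+\kappa.$$

Let $\mu$ be a positive measure such that $\int\psi\,d\mu\le\sup(G*\psi)$ for all bounded Borel $\psi\ge0$. Put $I=\int Y\,d\mu$. If $\zeta\le1/4$, then for all $a>0$,

$$\mathbb P\big(|I-\mathbb EI|\ge a\sqrt\zeta\big)\le2e^{1+2m-a}.$$

*Proof.* Write $\bar\mu$ for the mass of $\mu$. Since $\mathbb EY=1$, we have $\mathbb EI=\bar\mu$. The hypothesis gives

$$\bar\mu\le1,\qquad\mu(z+K)\le\sigma(K),\qquad\int\gamma_K(y-y')\,\mu(dy)\le|K|\tau(K).$$

**Moments.** Given $y_1,\dots,y_q$, put $A_j=y_j-K$, so that $|A_i\cap A_j|=\gamma_K(y_j-y_i)$. Convexity gives $e^{\lambda a}\le1+e^ma/|K|$ for $0\le a\le|K|$. Hence

$$\mathbb E\prod_{j=1}^qY(y_j)=e^{qm-\lambda|\bigcup_jA_j|}=\prod_{j=1}^qe^{\lambda|A_j\cap\bigcup_{i<j}A_i|}\le\prod_{j=1}^q\Big(1+\frac{e^m}{|K|}\sum_{i<j}\gamma_K(y_j-y_i)\Big).$$

Integrating in the order $y_q,y_{q-1},\dots,y_1$ yields

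$$\mathbb EI^q\le\prod_{j=0}^{q-1}(\bar\mu+j\kappa).\tag{3}$$

The same bound holds for any restriction of $\mu$, with its own mass in place of $\bar\mu$.

**Upper tail.** The right side of (3) is the $q$-th moment of a gamma distribution. For $0\le s\le1/(2\zeta)$, summing the series gives

$$\mathbb Ee^{sI}\le(1-s\kappa)^{-\bar\mu/\kappa}\le e^{s\bar\mu+\zeta s^2}.\tag{4}$$

**Lower tail.** Adding a point $z$ decreases $I$ by $I_z=\int_{z+K}Y\,d\mu$. Put $\mu_z=\mu(z+K)$. By (3), $\mathbb EI_z^q\le\mu_z(q-1)!\,\zeta^{q-1}$. Since $\Psi(a)=\sum_{q\ge2}(q-1)a^q/q!$, we obtain

$$\mathbb E\Psi(sI_z)\le\mu_z\sum_{q\ge2}s^q\zeta^{q-1}\le2\mu_z\zeta s^2\qquad(0\le s\le1/(2\zeta)).$$

The functional $e^{-sI}$ is increasing in $\Pi$, and $\Psi(sI_z)$ is decreasing. Moreover $\lambda\int\mu_z\,dz=m\bar\mu\le m$. Wu's inequality followed by Harris–FKG gives

$$\operatorname{Ent}(e^{-sI})\le2m\zeta s^2\,\mathbb Ee^{-sI}.$$

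The derivative of $s^{-1}\log\mathbb Ee^{-sI}$ equals $\operatorname{Ent}(e^{-sI})/(s^2\mathbb Ee^{-sI})$, and the limit of this function at $s=0$ is $-\bar\mu$. Integration gives

$$\mathbb Ee^{-sI}\le e^{-s\bar\mu+2m\zeta s^2}.\tag{5}$$

Apply Markov's inequality to (4) and (5) with $s=\zeta^{-1/2}\le1/(2\zeta)$. ∎

*Proof of Theorem 3.3.* Put $h=\mathcal F(g)$. If $h=0$, take $u=g$. Otherwise, by choosing the constant in the theorem large, we may assume that $n$ is large and that

$$\omega:=e^m\tau(K)+n^{-1/(2D)}$$

is smaller than any fixed positive constant we need. In particular, (2) gives $e^m\le n$.

We call diffusion and waves with $d\le2$ the *density cases*. The remaining cases, in which $K$ is convex, are the *singular cases*.

**Step 1: Thickening the shape.** We find $\delta>0$ and a shape $K'$ containing the closed $\delta$-neighborhood of $K$ such that

$$|K'|\le(1+1/n)^D|K|,\qquad\tau(K')\le C\tau(K),\qquad\sigma(K')\le C\omega.\tag{6}$$

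In the density cases, let $K'$ be that neighborhood. Compactness gives $|K'\setminus K|\to0$ as $\delta\to0$, and $\|\gamma_{K'}-\gamma_K\|_\infty\le2|K'\setminus K|$. So the first two bounds hold for small $\delta$. The kernels of Section 2 have periodized densities in $L^{1+1/d}(\mathbb T^D)$. Hölder's inequality gives

$$\sigma(K')\le C|K'|^{1/D}\le C(\log n/n)^{1/D}\le C\omega.$$

In the singular cases, let $K'$ be the dilate of $K$ by $1+1/n$ about the center of a largest inscribed ball. The volume of a convex body is at most its inradius times its surface area, so the inradius is at least $|K|/C\ge1/(Cn)$. We may therefore take

$$\delta=1/(Cn^2).\tag{7}$$

Lemma A.1 gives $\tau(K')\le\sigma(K')\le\Gamma(2)\le C\tau(K)$, which proves (6).

**Step 2: Moving the residual off the regions.** Extend $\mathcal S$ to an infinite independent uniform sequence. Let $\Pi$ consist of an initial segment whose length is an independent Poisson variable with mean $\lambda=n+n^{2/3}$. Then $\Pi$ is a Poisson process, and $\mathcal S\subset\Pi$ except with probability at most $e^{-n^{1/3}/4}$. Also $m':=\lambda|K'|\le m+1$ for large $n$.

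Define $Y$ and $\zeta$ as in Lemma A.2 for the shape $K'$. By (6), $\zeta\le C\omega\le1/4$. Let $\varrho$ be a standard mollifier of radius $\delta/2$, and set

$$\phi=\varrho*Y,\qquad Z=\mathcal G\big(h(\phi-1)\big).$$

The function $\phi$ is smooth and satisfies $0\le\phi\le3n$. When $\mathcal S\subset\Pi$, it vanishes on a neighborhood of every region.

**Step 3: A pointwise bound.** Fix $\boldsymbol x\in\Omega$ and split $h=h_+-h_-$ into positive and negative parts. Define measures $\mu_\pm$ by

$$\int\psi\,d\mu_\pm=\|h\|_\infty^{-1}\,\mathcal G\big(h_\pm\cdot(\varrho*\psi)\big)(\boldsymbol x).$$

For $\psi\ge0$, positivity of $G$ bounds this by $(G*\varrho*\psi)(\boldsymbol x)\le\sup(G*\psi)$. Thus Lemma A.2 applies to $I_\pm=\int Y\,d\mu_\pm$. Since

$$Z(\boldsymbol x)=\|h\|_\infty\big[(I_+-\mathbb EI_+)-(I_--\mathbb EI_-)\big],$$

we obtain, for every $A>0$,

$$\mathbb P\big(|Z(\boldsymbol x)|>2A\|h\|_\infty\sqrt\zeta\,\log n\big)\le4e^3n^{2-A}.\tag{8}$$

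**Step 4: A uniform bound.** We claim that, deterministically,

$$|Z(\boldsymbol x)-Z(\boldsymbol x')|\le Cn^3|\boldsymbol x-\boldsymbol x'|^{1/7}\quad\text{on }\Omega.\tag{9}$$

In the singular cases, (7) shows that $h(\phi-1)$ has $C^1(\Omega)$ norm at most $Cn^3$. By (1), $Z$ is then $Cn^3$-Lipschitz.

In the density cases, regard $G$ as a function on $\mathbb R^D$. It is smooth away from the set $\Sigma$ formed by the planes $s=0$ and $s=1$ and, for waves, the cone $|y|=\sqrt\nu s$. For $0<\eta\le1$,

$$\int_{\operatorname{dist}(\cdot,\Sigma)\le3\eta}G\le C\sqrt\eta,\qquad\int_{\operatorname{dist}(\cdot,\Sigma)>\eta}|\nabla G|\le C\eta^{-3}.$$

For diffusion these follow from $\|G_s\|_1=1$ and $\|\nabla_{y,s}G_s\|_1\le C/s$. For 1D waves, $G$ is bounded, compactly supported and locally constant off $\Sigma$. For 2D waves, the first bound follows by integrating the inverse square root. The second follows because $\nu s^2-|y|^2\ge\eta^2/C$ on the relevant part of the bounded support.

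For $|z|\le\eta$ we therefore have $\|G(\cdot+z)-G\|_1\le C(\sqrt\eta+|z|\eta^{-3})$. Taking $\eta=|z|^{2/7}$ gives the bound $C|z|^{1/7}$. On $\Omega$, the function $Z$ is the convolution of $G$ with $h(\phi-1)\mathbf 1_{\{0\le t\le1\}}$, which is bounded by $Cn$. This proves (9).

Take a net in $\Omega$ with mesh $n^{-28}$ and at most $Cn^{28D}$ points. Apply (8) on the net with $A=28D+3$, and use (9) between net points. With probability at least $1-C/n$,

$$\|Z\|_\infty\le C\sqrt\omega\,\log n+C/n\le C\sqrt\omega\,\log n.\tag{10}$$

**Step 5: The nonlinear term.** Choose $\widetilde N\in C_c^\infty(\mathbb R)$ equal to $N$ on $[-\|g\|_\infty-1,\|g\|_\infty+1]$, and let $L$ be its Lipschitz constant. Let $u$ solve

$$Pu+\widetilde N(u)=f+h\phi$$

with the prescribed initial data. This solution exists on all of $\Omega$ by Picard iteration of (1). It is smooth: spatial derivatives commute with $\mathcal G$ and are bounded inductively by Gronwall's inequality, and time derivatives follow from the equation.

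Subtracting the identity $Pg+\widetilde N(g)=f+h$ gives

$$u-g=Z-\mathcal G\big(\widetilde N(u)-\widetilde N(g)\big).$$

Each $G_s$ has mass at most one, so Gronwall's inequality gives $\|u-g\|_\infty\le e^L\|Z\|_\infty$. By (10), this is at most $\varepsilon\le1$ when the constant in the theorem is large. Hence $\widetilde N(u)=N(u)$ and $\mathcal F(u)=h\phi$, which vanishes near every region. ∎

### A.3 Proof for the Upper Bound (Theorem 3.4)

*Proof.* Translating $K$ does not change the law of the regions, so place its centroid at the origin. The Minkowski–Radon inclusion $-K\subset DK$ gives $U=K-K\subset(D+1)K$.

Let $V$ be the complement of the union of the sets $\boldsymbol x_i+\operatorname{int}K$, with the interior taken before projection. Define $V^+$ in the same way using $(1-1/m)K$. Put $\eta=1/((D+1)m)$. Since $-\eta U=\eta U\subset K/m$, convexity gives the first part of

$$V+\eta U\subset V^+,\qquad\mathbb E|V^+|\le e^{-m(1-1/m)^D}\le e^{D-m}.\tag{11}$$

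The second part follows from independence of the points.

Let $Q(\boldsymbol x)$ be the number of regions containing $\boldsymbol x$, and put $W=\int_{\{Q\ge1\}}m/Q$. The variable $Q(\boldsymbol x)$ is binomial with parameters $n$ and $|K|$, so

$$\mathbb EW\le2m\,\mathbb E\frac1{Q+1}\le\frac{2m}{(n+1)|K|}\le2.$$

Now let $u$ be any function in the supremum defining $\mathcal E_{\rm sol}$. Its region loss equals $\int(Q/m)|\mathcal F(u)|^2$, so Cauchy–Schwarz gives

$$\int_{\Omega\setminus V}|\mathcal F(u)|\le\sqrt{W\varepsilon}.\tag{12}$$

The error $v=u-u_*$ has zero initial data and satisfies $|v|\le2B$. It solves $Pv+av=\mathcal F(u)$, where $a=\int_0^1N'(u_*+sv)\,ds$. We have $|a|\le L:=\sup_{[-B,B]}|N'|$.

**Transport and diffusion.** Fix $\mathcal S$ and $\boldsymbol x=(x,t)$. Let $T_V$ be the first entry time of $\boldsymbol x-X_s$ into the closed set $V$. Put $T=\min\{T_V,t\}$ and $M_s=\exp(-\int_0^sa(\boldsymbol x-X_{s'})\,ds')$. Itô's formula, or the chain rule for transport, gives

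$$v(\boldsymbol x)=\mathbb E_\beta\Big[M_Tv(\boldsymbol x-X_T)+\int_0^TM_s\,\mathcal F(u)(\boldsymbol x-X_s)\,ds\Big].$$

The first term vanishes when $T=t$, and the path avoids $V$ before time $T$. Integrating over $\boldsymbol x$ and using (12),

$$\|v\|_1\le e^L\big(2BH+\sqrt{W\varepsilon}\big),\qquad H:=\int\mathbb P_\beta(T_V\le1)\,d\boldsymbol x.\tag{13}$$

Suppose the path enters $V$ by time 1. By (11) and the strong Markov property, it spends mean time at least $G(\eta U)$ in $V^+$ during the next time unit. A path with a uniform starting point spends mean time $2|V^+|$ in $V^+$ during $[0,2]$. Therefore

$$H\cdot G(\eta U)\le2|V^+|.$$

Lemma A.1 gives $\tau(K)\le(1+4/\eta)^DG(\eta U)$. With (11), we get $\mathbb EH\le Cm^De^{-m}/\tau(K)$. Neither $H$ nor $W$ depends on $u$, so (13) proves part (1).

**Waves.** Here $K$ is a cube of side $r$. Let $\varrho$ be a standard mollifier of radius $\delta=\eta r$, and put

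$$\chi=1-\varrho*\mathbf 1_{V^+},\qquad H=\delta^{-1}|V^+|^{1/2}.$$

Then $0\le\chi\le1$, and $\chi=0$ on $V$ by (11). Young's inequality gives

$$\|1-\chi\|_1\le H^2,\qquad\|\nabla_{x,t}\chi\|_2\le CH,\qquad\|P\chi\|_1\le CH^2.$$

The function $\chi v$ has zero initial data and satisfies

$$P(\chi v)=\chi\mathcal F(u)-a\chi v-vP\chi+2\partial_t(v\,\partial_t\chi)-2\nu\nabla\cdot(v\nabla\chi).$$

Apply (1). For the first three terms, convolution with $G_s$ has norm at most one on $L^1(\mathbb T^d)$.

For the last two terms, move the outer derivative onto $G_s$. There are no boundary terms in time, because $G_0=0$ and $v(\cdot,0)=0$. At angular frequency $p$, the Fourier multiplier of $G_s$ is $\sin(\sqrt\nu s|p|)/(\sqrt\nu|p|)$. Hence $\partial_sG_s$ and $\nabla G_s$ are uniformly bounded on $L^2(\mathbb T^d)$. These two terms contribute at most $CH$ in $L^2(\mathbb T^d)$, and thus also in $L^1(\mathbb T^d)$.

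Altogether,

$$\|(\chi v)(\cdot,t)\|_1\le\sqrt{W\varepsilon}+C(H+H^2)+L\int_0^t\|(\chi v)(\cdot,s)\|_1\,ds.$$

Gronwall's inequality and the bound $\|(1-\chi)v\|_1\le2BH^2$ give $\|v\|_1\le C(\sqrt{W\varepsilon}+H)$ when $H\le1$. When $H>1$, the same bound follows from $|v|\le2B$. Finally, $\mathbb EH\le Cme^{-m/2}/r$ by (11). ∎

### A.4 Proof for the Thresholds (Corollary 3.5 and Theorem 3.7)

*Proof of Corollary 3.5.* In the first case $e^m\tau\le(\log n)^{-3}$, so the error in Theorem 3.3 tends to zero.

In the second case, let $m_0=\log(1/\tau)+(D+1)\log\log n$. By (2), $D\le m_0\le2\log n$ for large $n$. The function $m^De^{-m}$ decreases for $m\ge D$, so

$$m^De^{-m}/\tau\le m_0^D(\log n)^{-D-1}\to0.$$

Now apply Theorem 3.4(1). ∎

*Proof of Theorem 3.7.* When $m/\log n\to c$, we have $|K|=n^{-1+o(1)}$ and $e^m=n^{c+o(1)}$. Cubes have side $r=n^{-1/D+o(1)}$.

**All shapes.** In the ranges stated in (1) and (2), Lemma 3.6 makes $e^m\tau(K)$ smaller than a negative power of $n$. Theorem 3.3 then gives blindness.

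**Diffusion.** Consider $K=[0,\ell]^d\times[0,\vartheta]$ with $\ell,\vartheta\le1/4$. The periodized density of $G_s$ is at most $Cs^{-d/2}$ everywhere, and at least $s^{-d/2}/C$ where $|y|_\infty\le\sqrt s$. Its mass on $[-\ell,\ell]^d$ is therefore comparable to $\min\{1,\ell^ds^{-d/2}\}$.

The times that contribute to $G(K-K)$ are $[0,\vartheta]$ and $[1-\vartheta,1]$. The first interval dominates up to a constant. By Lemma A.1,

$$\tau(K)\asymp\int_0^\vartheta\min\{1,\ell^ds^{-d/2}\}\,ds.$$

For parabolic boxes this is $\ell^2=|K|^{2/(d+2)}$. For cubes,

$$\tau(\Omega_r)\asymp\begin{cases}r^{3/2},&d=1,\\ r^2\log(1/r),&d=2,\\ r^2,&d\ge3.\end{cases}$$

Corollary 3.5 gives the thresholds in (1).

**Waves.** For cubes, $me^{-m/2}/r=n^{1/D-c/2+o(1)}$. This tends to zero when $c>2/D$, so Theorem 3.4(2) completes (2).

**Transport.** For cubes, $r/\max\{1,|b|\}\le G(K-K)\le2r$. Thus $\tau\asymp r$, and the threshold is $1/D$.

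For tubes, $X_s\in K-K$ for all $s\in[0,1]$, so $\tau\asymp1$. By Theorem 3.4(1), they certify whenever $m\to\infty$.

Finally, let $m$ be bounded and let $K$ be any shape. The uncovered part of $\mathbb T^d\times(0,1)$ is open, and its mean volume $(1-m/n)^n$ is bounded away from zero for large $n$. Take $u=u_*+\psi$, where $0\le\psi\le1$ is smooth and compactly supported in this open set. Then $u$ is admissible and has zero region loss, while $\|\psi\|_1$ can be arbitrarily close to the uncovered volume. Hence $\mathcal E_{\rm sol}(K,\|u_*\|_\infty+1,0)$ does not tend to zero. ∎

## B Algorithm Analysis in Section 3.2

*Proof of Theorem 3.8.* Write $\Lambda=\Lambda_n$, and assume $\Lambda\ge1$. The set $\Theta$ is compact and convex. Let $L_J$ bound the parameter gradient of the pointwise loss on $\Theta\times\Omega$, and take $T\ge\Lambda^3L_J^2$.

Call $\theta^\circ\in\Theta$ a *comparator* if $|\mathcal F(u_{\theta^\circ})|\le1/\Lambda$ on all regions. For any offsets in $K_n$, convexity and nonexpansiveness of the projection give

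$$\|\theta^{j+1}-\theta^\circ\|^2\le\|\theta^j-\theta^\circ\|^2-2\alpha\big(\widehat{\mathcal L}_j(\theta^j)-\Lambda^{-2}\big)+\alpha^2L_J^2.$$

Summing, we obtain for every $j\le T$

$$\|\theta^j-\theta^\circ\|^2+2\alpha\sum_{i<j}\widehat{\mathcal L}_i(\theta^i)\le\|\theta^\circ\|^2+3/\Lambda.\tag{14}$$

The model classes increase with $J$, and their union is $C^2$-dense in the admissible functions. Orthonormality gives $\|\theta\|=\|u_\theta-g\|_{L^2}$.

**Part (1).** For large $J$, approximating $u_*$ gives a deterministic comparator of norm at most $2B$. The Monte Carlo loss is conditionally unbiased for the region loss. Thus (14) and Jensen's inequality give

$$\mathbb E\,\mathcal L_{K_n}^{\rm region}(u_{\bar\theta},\mathcal S)\le(4B^2+3)/(2\Lambda).$$

**Part (2).** By Markov's inequality, the region loss is at most $\Lambda^{-1/2}$ with probability tending to one. Hence

$$\mathbb E\|u_{\bar\theta}-u_*\|_1\le\mathcal E_{\rm sol}(K_n,B,\Lambda^{-1/2})+o(1)\to0.$$

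Conclude with $\|u_{\bar\theta}-u_*\|_2^2\le2B\|u_{\bar\theta}-u_*\|_1$.

**Part (3).** Take $\varepsilon_n$ from Definition 3.1 for the target $g$. For large $n$ we have $\|g\|_\infty+\varepsilon_n+1/n<B$. Let $E_J$ be the event that a comparator of norm at most $\varepsilon_n+1/n$ exists.

These events increase with $J$. By density, their union contains the event in the definition of blindness. We can therefore enlarge $J_0(n)$ so that $\mathbb P(E_{J_0(n)})\to1$. On $E_J$, inequality (14) gives

$$\max_{j\le T}\|u_{\theta^j}-g\|_2\le2(\varepsilon_n+1/n)+\sqrt{3/\Lambda}\to0.$$

This argument uses only that the offsets lie in $K_n$. ∎

## C Related Work

**Random covering.** The union of the regions is a Boolean model. Janson [11] determined when small convex sets cover completely. The normalized indicator of the uncovered set and its second moment are classical tools of Billard and Kahane for Dvoretzky's covering problem [14]. Gieringer and Last [15] prove concentration inequalities for measures of Boolean models. Lemma A.2 is an inequality of this kind, expressed through $\tau$ and $\sigma$. Its lower tail uses Wu's inequality and the standard Herbst argument.

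**Perforated domains and removable sets.** The principle that many small holes affect a PDE through their capacity comes from the crushed ice problem [16]. Sato [17] gives a recent treatment of the Poisson equation with random holes of general shape. Those works start from a model for the holes. Here the holes are whatever the regions leave uncovered, and the lower bound must hold uniformly over the shape of the regions. Our cutoff argument for waves follows the method for removable singularities in [18], which has anisotropic versions [19]. Bounding a hitting probability by a ratio of occupation times is standard potential theory.

**Characteristics in PINNs.** Lagrangian PINNs [20] rewrite convection problems along characteristics. Our tubes use the same geometry, but change only the sampling region.

## D Limitations

The results concern independent uniform points that stay fixed during training, with one common shape. They do not cover grids, where cubes tile the domain at $m=1$, or global resampling. The lower bound allows arbitrarily large models and need not persist under a fixed bound on width or derivatives. Theorem 3.8 concerns a linear model and gives no explicit width.

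The upper bounds use exact initial data and regions that wrap around. We do not treat boundaries, variable coefficients or nonlinearities involving derivatives. We leave open the behavior exactly at the threshold, and whether a nonconvex shape can beat the cube for three-dimensional waves.
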